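**RESIDUAL-BASED BANDWIDTH SELECTION FOR NONSTATIONARY REGRESSIONS: COUNTEREXAMPLES, AND A SHORT PROOF FOR A PENALIZED RULE UNDER NONZERO BIAS**

Claude

*Autonomous unpublished manuscript*

Theorem 7 of Bandi, Corradi and Wilhelm (2011) asserts that the bandwidths minimizing two local residual moments are rate-optimal up to a logarithm. We show that this is false as stated, however ties between minimizers are broken. We then prove a modified statement. If an observable variance penalty is added, the two leading biases are nonzero, and the search is confined to small bandwidths, the selected bandwidths have the optimal order with no logarithmic loss. Under moment and regularity conditions, one short argument covers β-recurrent autoregressions and cointegrating regressions with Markov or integrated regressors.

AMS 2000 subject classifications: Primary 62G08; secondary 62M05, 62M10

Keywords and phrases: Bandwidth Selection, Residual Moments, Recurrence, Nonparametric Cointegration

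**1. Introduction.** The precision of a kernel estimator with a recurrent regressor depends on how often the regressor returns to the point of interest. That frequency is usually unknown, which makes the bandwidth hard to choose.

Point-wise limit theory is due to Karlsen and Tjøstheim (2001) and Karlsen, Myklebust and Tjøstheim (2007) for Markov chains, and to Wang and Phillips (2009a,b) for integrated processes. Duffy (2016, 2017) obtains uniform results that allow random bandwidths. Guerre (2004) and Delattre and Gaïffas (2011) choose bandwidths using the observed occupation time. Bandi, Corradi and Wilhelm (2016) study cross-validation.

The closest work is Bandi, Corradi and Wilhelm (2011), henceforth BCW. They select two bandwidths so that the local mean and mean square of the standardized residuals are as near as possible to zero and one. Their main result, Theorem 7, states that this choice is nearly rate-optimal. We do not prove that theorem at full strength, because it is false. We establish two things instead.

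First, we give counterexamples. For the two Markov cases of the theorem, they use stationary data, a locally constant regression function and the uniform kernel. For the integrated case, we use a Gaussian random walk with errors ±1, reading BCW's exponential moment condition as their own proof applies it. Both leading biases are nonzero in this last example, so excluding zero bias does not save the theorem.

Second, we obtain the asserted rates, without the logarithm, for a penalized version of the criterion. This requires nonzero leading biases, a small upper limit on the search, and Assumptions 1 and 2 below. BCW's argument, the only one we know of for their claim, passes through six preliminary theorems. These use split chains, laws of the iterated logarithm, strong approximation and exponential inequalities. Our proof consists of a fourth-moment bound for sums over intervals and a deterministic expansion.

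Several ingredients are borrowed. Adding a variance term to an empirical measure of bias is a familiar device (e.g., Goldenshluger and Lepski (2011)), and measuring variance by occupation time follows Guerre (2004). Lemma 1 uses bounded solutions of Poisson's equation (Neveu (1972)) and Fourier bounds of the kind found in Jeganathan (2004). Lemma 2 combines martingale approximation (Gordin (1969)), the energy inequality (see Garsia (1973)) and Kolmogorov's chaining. Duffy (2016) treats similarly centered sums by a different martingale decomposition.

Section 2 describes the models and BCW's claim. Section 3 treats the penalized rule, and Section 4 presents the counterexamples. Appendix A contains the proofs. We do not study the uniform criterion of BCW's Theorem 8.

**2. Nonparametric Nonstationary Regression.** Consider

$$Y_t=f(X_t)+\alpha(X_t)\epsilon_t,\qquad t=1,\dots,n,$$

and put $f_2=f^2+\alpha^2$. An autoregression is the case $Y_t=X_{t+1}$. Fix a point $x$ and a compact interval $J$ centered at $x$.

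ASSUMPTION 1. (i) The kernel $K$ is a probability density with compact support, bounded variation and mean zero. (ii) On $J$, the functions $f$ and $\alpha$ are twice continuously differentiable and $\alpha>0$.

We call a Harris recurrent chain β-recurrent if it is positive recurrent, or β-null recurrent with $0<\beta<1$ in the sense of Karlsen and Tjøstheim (2001). Set $N=n$ in the first case. In the second, set $N=n^\beta u(n)$, where $u$ is the chain's slowly varying function. A set $A$ is *small* if the transition kernel satisfies $P^k(z,\cdot)\ge\delta\lambda$ for all $z\in A$, for some $k\ge1$, $\delta>0$ and probability measure $\lambda$.

ASSUMPTION 2. One of the following holds.

(a) *Autoregression.* $X_t$ is a β-recurrent chain for which $J$ is small, and $Y_t=X_{t+1}$. The invariant measure has a positive $C^1$ density on $J$. Given $X_t\in J$, the error $\epsilon_t$ has mean zero, variance one and uniformly bounded eighth moment.

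(b1) *Markov cointegration.* $(X_t,\epsilon_t)$ is a β-recurrent chain for which $\{X\in J\}$ is small, and $\epsilon_t$ is bounded. Under the invariant measure, $X$ has a positive $C^1$ density on $J$, and $\epsilon$ has mean zero and variance one given $X$.

(b2) *Integrated regressor.* $X_0=0$ and $X_t-X_{t-1}=\sum_{k\ge0}\phi_k\eta_{t-k}$, where $\sum|\phi_k|<\infty$ and $\sum\phi_k\ne0$. The $\eta_t$ are iid with mean zero, finite variance and integrable characteristic function. For a fixed $\ell$, the error $\epsilon_t=g(\eta_t,\dots,\eta_{t-\ell})$ has mean zero, variance one and finite eighth moment. Here $N=\sqrt n$.

Let $p$ be the invariant density of $X$, normalized to integrate to one over $J$. In case (b2), let $p$ be uniform on $J$. Write $T=\sum_{t\le n}1_J(X_t)$.

We use two standard facts about this count.

(F1) In the Markov cases, $ET=O(N)$ under each initial law.

(F2) In all cases, $T/N$ converges in distribution to a limit that is almost surely positive and finite.

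For null recurrent chains, see Karlsen and Tjøstheim (2001, Section 3) and Chen (1999). For positive recurrent chains, (F2) is the ergodic theorem. For (b2), see Jeganathan (2004, Theorem 3).

We write $(h,b)$ for BCW's $(h^\mu,h^\sigma)$. The estimators are

$$\hat f(z)=\frac{\sum_t K((X_t-z)/h)Y_t}{\sum_t K((X_t-z)/h)},\qquad 
\hat f_2(z)=\frac{\sum_t K((X_t-z)/b)Y_t^2}{\sum_t K((X_t-z)/b)},$$

and $\hat\alpha^2=\hat f_2-\hat f^2$. The residuals are $\hat\epsilon_t=(Y_t-\hat f(X_t))/\hat\alpha(X_t)$. Let $\langle\cdot\rangle$ denote the average over the window $\{t:|X_t-x|<h\}$, and define

$$\hat m(h,b)=(m_1,m_2)=\big(\langle\hat\epsilon\rangle,\ \langle\hat\epsilon^2\rangle-1\big).$$

Its Euclidean norm is taken to be infinite wherever it is undefined. With $\nu(h)=\sum_tK((X_t-x)/h)$, which is $h\hat L_{n,h}(x)$ in the notation of BCW's proofs, the search set is

$$\mathcal H_n=\{(h,b)\in(0,\varsigma)^2:\ \nu(h),\nu(b)>\varsigma^{-1}\log n\}.$$

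Throughout, $\varsigma\ge1/\log n$. This includes any fixed $\varsigma>0$ for large $n$.

BCW's Theorem 7 claims that both coordinates of the minimizer of $\|\hat m\|$ over $\mathcal H_n$ lie, in order of probability, between

$$\gamma^{-1/5}\quad\text{and}\quad(\log n/\gamma)^{1/5}.\tag{1}$$

Here $\gamma=N$ in the positive recurrent and integrated cases. In the null recurrent case, $\gamma=n^\beta(\log\log N)^{1-\beta}u(n\log\log N)$.

**3. Penalized Bandwidth Selection.** Define

$$Q_n(h,b)=\|\hat m(h,b)\|+\nu(h)^{-1/2}+\nu(b)^{-1/2}.$$

Computing $Q_n$ requires no knowledge of $\beta$. With $\kappa=\int u^2K(u)\,du$, the leading bias coefficients are

$$B_1=\kappa\Big(\frac{f''}2+\frac{f'p'}p\Big)(x),\qquad B_2=\kappa\Big(\frac{f_2''}2+\frac{f_2'p'}p\Big)(x).$$

The notation $a_n\asymp_p b_n$ means that $a_n/b_n$ and $b_n/a_n$ are both $O_p(1)$.

THEOREM 1. *Let Assumptions 1 and 2 hold, and suppose $B_1B_2\ne0$. There is a constant $\varsigma_0>0$, depending on the model and the kernel, with the following property. If $1/\log n\le\varsigma\le\varsigma_0$ and, with probability tending to one, $(\hat h,\hat b)\in\mathcal H_n$ satisfies $Q_n(\hat h,\hat b)\le2\inf_{\mathcal H_n}Q_n$, then*

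$$\hat h\asymp_pN^{-1/5},\qquad\hat b\asymp_pN^{-1/5}.$$

*At these bandwidths, $\hat f(x)-f(x)$ and $\hat\alpha^2(x)-\alpha^2(x)$ are $O_p(N^{-2/5})$.*

REMARK 1. *The conclusion implies the bounds (1). In the null recurrent case, slow variation gives $\gamma/N=(\log\log N)^{1-\beta+o(1)}$, so $N\le\gamma\le N\log n$ for large $n$. Choosing $\varsigma=1/\log n$ avoids any need to know $\varsigma_0$.*

REMARK 2. *The main departures from BCW are the penalty, the condition $B_1B_2\neq0$ and the bound on $\varsigma$. The regularity conditions also differ. We require a kernel of bounded variation, Harris recurrence, smallness for the joint chain in (b1), and the stated conditions on $\phi_k$ and the characteristic function in (b2). Eighth moments replace their moment conditions. Their restrictions (3) and (4) on endogeneity are not needed.*

**4. Failure of the Unpenalized Rule.** BCW assign an order to $\|\hat m\|$ along each bandwidth sequence by adding the orders of bias and noise. They then minimize that order. Locating a minimizer, however, requires a lower bound valid at all competing bandwidths simultaneously. The bound they use fails when the bias vanishes. It also fails when noise cancels the bias at a random bandwidth. We give an example of each kind, with $x=0$.

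4.1. *Markov regressors.* Take $K=\frac12 1_{[-1,1]}$. Let $g_0$ and $g_1$ be smooth densities, positive exactly on $(-2,2)$ and $(3,4)$ respectively, with $g_0$ constant on $[-1,1]$.

*Model A* is the stationary autoregression whose transition density is $g_1$ from points of $(-2,2)$ and $(g_0+g_1)/2$ from points of $(3,4)$. Its invariant density is $(g_0+2g_1)/3$.

*Model B* has iid regressors with density $g_0$, and $Y_t=\epsilon_t$. The errors are iid and independent of the regressors, with mean zero, variance one and a smooth, compactly supported density.

In both models the variables and transition densities are bounded, the whole state space is small, and $f$ and $\alpha$ are locally constant. The expectations in BCW's conditions (3) and (4) vanish, and $K$ is smooth inside its support. The models therefore fall under parts (a) and (b1) of their theorem, with $\gamma=n$.

THEOREM 2. *In Models A and B, with the uniform kernel,*

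$$\liminf_{n\to\infty}\ \Pr\big(\text{some minimizer of }\|\hat m\|\text{ over }\mathcal H_n\text{ lies in }[n^{-0.21},n^{-0.19}]^2\big)\le\tfrac12.$$

Under (1), this probability would tend to one.

4.2. *An integrated regressor.* Take $K(u)=\frac{15}{16}(1-u^2)_+^2$ and iid standard normal $\eta_t$. *Model C* is

$$X_t=\eta_0+\dots+\eta_{t-1},\qquad \epsilon_t=\operatorname{sign}\eta_t,\qquad Y_t=X_t^2+\sqrt{1+X_t^2}\,\epsilon_t.$$

It satisfies our Assumptions 1 and 2, with $B_1=B_2=\kappa>0$. It also satisfies BCW's Assumption 3, and the expectations in their (3) and (4) vanish.

Their exponential moment condition holds in the form used to prove their Theorem 6, with weights $K((X_t-z)/h)$, because the weighted errors are bounded. (The printed condition has a further factor $1/h$ in the exponent. In that form it fails as $h\to0$ even for a Gaussian random walk with independent Gaussian errors. Theorem 2 is unaffected by this point.)

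THEOREM 3. *In Model C, with the kernel above, there are constants $c,C>0$ such that, with probability at least $\frac12-o(1)$,*

$$\inf_{\mathcal H_n}\|\hat m\|\le Cn^{-1/4}\log^2n\qquad\text{and}\qquad\inf_{[n^{-1/9},\,n^{-1/12}]^2}\|\hat m\|\ge cn^{-2/9}.$$

On this event, for large $n$, the square contains no minimizer, even up to a constant factor. Since $\gamma^{-1/5}=n^{-1/10}$, this contradicts (1).

REMARK 3. *Models A and B have zero bias, and Model C has $\operatorname{Var}(Y_t^2\mid X_t=0)=0$. BCW exclude neither feature. We do not determine how their rule behaves when both are excluded.*

APPENDIX A: PROOFS

Assumptions 1 and 2 are in force in the three lemmas, and $n$ is large. Constants do not depend on $n$, on intervals or on bandwidths. Put $\rho=N^{-1/5}$. For an interval $I\subset J$, write $p(I)=\int_Ip$ and let $\zeta_t(I)$ denote any one of

$$1_I(X_t)-p(I)1_J(X_t),\qquad\epsilon_t1_I(X_t),\qquad(\epsilon_t^2-1)1_I(X_t).$$

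For $s\ge1$, let $E_s$ condition on the history of $(X_t,Y_t)$ up to time $s$ in the Markov cases, and on that of $\eta_t$ in case (b2). Let $E_0=E$.

LEMMA 1. *The dates $1,\dots,n$ can be split into a fixed number of classes with the following property. If $s$ is zero or belongs to a given class, and $t$ runs over the later members of that class, then almost surely*

$$\sum_{t>s}E_s\big[(1+\epsilon_t^8)1_I(X_t)\big]\le C(1+N|I|),\tag{2}$$

$$\Big|\sum_{t>s}E_s\zeta_t(I)\Big|\le C(1+|I|\log n).\tag{3}$$

PROOF. *Markov cases.* One class suffices. Let $A=\{X\in J\}$, so that $P^k\ge\delta\lambda$ on $A$. Let $R$ be the kernel of the chain observed at its visits to $A$. The restriction of the invariant measure $\pi$ to $A$ is finite and invariant for $R$ (Meyn and Tweedie (2009), Chapter 10).

The first visit to $A$ at or after time $k$ is one of the first $k$ returns. Hence $\bar R=(R+\dots+R^k)/k$ dominates $\delta/k$ times a fixed probability measure. If $g$ is bounded, vanishes off $A$ and has $\pi(g)=0$, it follows that

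$$\|\bar R^jg\|_\infty\le2(1-\delta/k)^j\|g\|_\infty.$$

Thus $g=(1-\bar R)\sum_{j\ge0}\bar R^jg$ on $A$. Since $1-\bar R$ is $1-R$ times a polynomial in $R$, we obtain $g=v-Rv$ with $\|v\|_\infty\le C\|g\|_\infty$.

Extend $v$ off $A$ by its expected value at the first entrance to $A$. Then $g=v-Pv$ everywhere. By telescoping, every sum of consecutive terms $P^jg$ is bounded by $C\|g\|_\infty$. This proves (3), with a constant right-hand side, for all three choices of $\zeta$ in (b1) and for the first choice in (a). The other two choices in (a) are martingale differences.

Next let $G=\sum_{j=0}^nP^j1_A$. The strong Markov property gives $\sup G=\sup_AG$. On $A$,

$$G\le k+P^kG\le k+\delta\lambda(G)+(1-\delta)\sup G.$$

So $\sup G\le k/\delta+\lambda(G)\le CN$ by (F1). The bound for the first choice of $\zeta$ now yields $\sum_{t>s}E_s1_I(X_t)\le C+CNp(I)$. The moment assumption gives (2).

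*Integrated case.* Use the residue classes modulo $\ell+1$, within which $E_s\epsilon_t^8=E\epsilon_t^8$ for $t>s$. Put $a_j=\phi_0+\dots+\phi_j$. For $t=s+k$ with $k>\ell$, write

$$X_t=H+W+Z,\qquad W=\sum_{j=0}^{\ell}a_j\eta_{t-j},\qquad Z=\sum_{\ell<j<k}a_j\eta_{t-j}.$$

Here $H$ is determined by $(\eta_j)_{j\le s}$. That history, the pair $(W,\epsilon_t)$ and $Z$ are independent.

The characteristic function $\varphi$ of $\eta_t$ satisfies $|\varphi(u)|\le e^{-c\min(u^2,1)}$, because $\eta_t$ has a density and finite variance. Also, $a_j$ has a nonzero limit. Hence, for fixed large $j_0$ and $k_0$ and all $k\ge k_0$, the characteristic function of $Z$ is bounded in modulus by $|\varphi(a_{j_0}u)|e^{-c'k\min(u^2,1)}$. By Fourier inversion, its density satisfies

$$q_k\le Ck^{-1/2},\qquad|q_k(y)-q_k(y')|\le C(1+|y-y'|)/k.$$

Given $(\eta_j)_{j\le s}$, the expectation of $\chi(\epsilon_t)1_I(X_t)$ is

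$$\int_IE\big[\chi(\epsilon_t)q_k(y-H-W)\big]dy,$$

with $H$ held fixed. The corresponding term of (2) is therefore at most $C|I|k^{-1/2}$.

For (3), replace $q_k(y-H-W)$ by $q_k(x-H)$. This makes the expectation of each $\zeta_t(I)$ zero and changes it by at most $C|I|/k$. Summing over $k$ proves both bounds, since the dates with $k<k_0$ contribute $O(1)$. Q.E.D.

Let $S(r)$ be the supremum of $|\sum_{t\le n}\zeta_t(I)|$ over the three choices of $\zeta$ and all intervals $I\subset J\cap[x-r,x+r]$.

LEMMA 2. *For $r\ge\rho$, we have $ES(r)\le C\sqrt{Nr(1+r\log n)}$. Moreover,*

$$\Lambda:=\sup_{r\ge\rho}\frac{S(r)}{N\rho^2r}=O_p(1).$$

PROOF. It suffices to treat one class of dates. Fix $I$ with $a:=N|I|\ge1$, and put $L=1+|I|\log n$, so that $L\le Ca$. Let $U_s=E_s\sum_{t>s}\zeta_t$. Lemma 1 gives $|U_s|\le CL$ and $\sum_{t>s}E_s(|\zeta_t|+\zeta_t^4)\le Ca$. Therefore

$$E_s\Big(\sum_{t>s}\zeta_t\Big)^2=\sum_{t>s}E_s(\zeta_t^2+2\zeta_tU_t)\le CaL.\tag{4}$$

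Number the dates of the class consecutively. Then $\sum\zeta_t=U_0+\sum\Delta_t$, where the $\Delta_t=\zeta_t+U_t-U_{t-1}$ are martingale differences. By (4), $E_s\sum_{t>s}\Delta_t^2\le CaL$. Also $\Delta_t^4\le C(\zeta_t^4+L^2\Delta_t^2)$, since either $|\Delta_t|\le2|\zeta_t|$ or $|\Delta_t|\le CL$. It follows that

$$E\Big(\sum\Delta_t^2\Big)^2=\sum_tE\Delta_t^4+2\sum_sE\Big[\Delta_s^2\,E_s\sum_{t>s}\Delta_t^2\Big]\le C(a+aL^3+a^2L^2).$$

Burkholder's inequality, $E(\sum\Delta_t)^4\le CE(\sum\Delta_t^2)^2$, and the bound $L\le Ca$ give

$$\Big\|\sum\zeta_t(I)\Big\|_4\le C\sqrt{aL}.\tag{5}$$

Bisect $J\cap[x-r,x+r]$ repeatedly, stopping when the cells have length in $[1/N,2/N)$. Every subinterval is a disjoint union of at most two cells from each generation and at most two fragments of final cells.

By (5), the largest absolute sum over a cell of generation $j$ has mean at most $C2^{j/4}\sqrt{2^{-j}Nr(1+r\log n)}$. These bounds form a convergent geometric series.

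A fragment of a final cell $I$ contributes at most $\sum_t[(1+\epsilon_t^2)1_I(X_t)+p(I)1_J(X_t)]$. Expanding the square as in (4) and using (2) shows that this sum has bounded second moment. Its maximum over the at most $2Nr$ final cells thus has mean at most $C\sqrt{Nr}$. This proves the first assertion.

Finally, $S$ is nondecreasing and is constant for $r\ge|J|/2$. Summing over the $O(\log n)$ relevant radii $2^j\rho$, and using $N\rho^5=1$, gives

$$E\Lambda\le C\sum_j\big(2^{-j/2}+N^{-1/10}\sqrt{\log n}\big)=O(1).$$

Q.E.D.

The next lemma is deterministic. Choose $c_0$ so that $K$ vanishes outside $[1-c_0,c_0-1]$, and set

$$r=\max(h,b),\qquad s=\min(h,b),\qquad e=\frac{S(c_0r)}{Ts},$$

$$d=\frac{B_1h^2}{\alpha(x)},\qquad v=\frac{B_2b^2-2f(x)B_1h^2}{\alpha^2(x)}.$$

LEMMA 3. *There is a nonrandom function $\omega(r)$, tending to zero as $r\to0$, such that whenever $r$ and $e$ are below a fixed positive constant,*

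$$\hat m(h,b)=-(d,v)+O(\theta),\qquad\theta=e+\omega(r)r^2.$$

*The errors $\hat f(x)-f(x)$ and $\hat\alpha^2(x)-\alpha^2(x)$ are then $O(r^2+e)$.*

PROOF. Let $\psi$ vanish outside $[x-c_0r,x+c_0r]\subset J$ and have total variation $\|\psi\|_V$. On this interval, $\psi$ is the difference of two nondecreasing functions with values in $[0,\|\psi\|_V]$. Their upper level sets are intervals. Integrating over the levels gives

$$\Big|\sum\psi(X_t)-T\!\int\!\psi p\Big|+\Big|\sum\psi(X_t)\epsilon_t\Big|+\Big|\sum\psi(X_t)(\epsilon_t^2-1)\Big|\le6\|\psi\|_VS(c_0r).\tag{6}$$

This holds for every sample, so $\psi$ may depend on the data.

Apply (6) to the numerator and denominator of $\hat f(z)$. The functions $\psi$ involved have uniformly bounded variation. Uniformly in $|z-x|\le h$,

$$\hat f(z)=\frac{\int K(u)(fp)(z+hu)\,du}{\int K(u)p(z+hu)\,du}+O(e)=f(z)+B_1h^2+O(\theta).$$

The second equality is Taylor's formula, using $f\in C^2$, $p\in C^1$ and $\int uK=0$. We may take $\omega(r)\ge r$. Since $Y^2=f_2+2f\alpha\epsilon+\alpha^2(\epsilon^2-1)$, the same reasoning gives $\hat f_2(z)=f_2(z)+B_2b^2+O(\theta)$. Thus, for $|z-x|\le h$,

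$$D:=\frac{\hat f-f}{\alpha}=d+O(\theta),\qquad V:=\frac{\hat\alpha^2}{\alpha^2}-1=v+O(\theta).$$

This proves the last assertion. In the window, it also gives

$$\hat\epsilon_t=\frac{\epsilon_t-D(X_t)}{\sqrt{1+V(X_t)}}=\frac{\epsilon_t-d}{\sqrt{1+v}}+O(\theta)(1+|\epsilon_t|).\tag{7}$$

Applying (6) to the indicator of the window yields $\langle\epsilon\rangle=O(e)$ and $\langle\epsilon^2\rangle=1+O(e)$. Now average (7) and its square, and use $d^2+v^2=O(r^4)=O(\theta)$. Q.E.D.

PROOF OF THEOREM 1. Since $B_1B_2\ne0$, the linear map $(h^2,b^2)\mapsto(d,v)$ is invertible. Lemma 3 therefore provides $\varsigma_0>0$ such that

$$cr^2-Ce\le\|\hat m(h,b)\|\le C(r^2+e)\qquad\text{whenever }r,e\le\varsigma_0.\tag{8}$$

By (F2) and Lemma 2, the event $\{M^{-1}\le T/N\le M,\ \Lambda\le M\}$ has probability arbitrarily near one for large $M$ and all large $n$. Work on this event, and let subsequent constants depend on $M$. The definition of $\Lambda$ and (6) give

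$$e\le C\rho^2\,\frac{\max(r,\rho)}{s},\qquad\nu(h)=Th\int K(u)p(x+hu)\,du+O(N\rho^3)\quad(h\le\rho).\tag{9}$$

In particular, $\nu(\rho)\asymp N\rho=\rho^{-4}$. Hence $(\rho,\rho)\in\mathcal H_n$ and, by (8), $Q_n(\rho,\rho)\le C\rho^2$. The selected pair thus has $Q_n\le C\rho^2$ as well. Let $r$, $s$ and $e$ now refer to that pair.

The penalty forces $\nu(s)\ge cN\rho$. If $s\le\rho$, then (9) gives $\nu(s)\le CN(s+\rho^3)$. So in every case $s\ge c\rho$.

It follows that $e\le C\rho\max(r,\rho)\to0$, and (8) applies. If $r\ge\rho$, it gives $r^2\le C(\rho^2+\rho r)$. So in every case $r\le C\rho$.

Both bandwidths therefore lie between $c\rho$ and $C\rho$, and $e\le C\rho^2$. Lemma 3 bounds the estimation errors. Q.E.D.

PROOF OF THEOREM 2. The criterion is invariant under a common rescaling of regressors and bandwidths. We use this to compare two sample sizes.

*A common sample.* Let $J=[-1,1]$. In both models, $T/n$ tends to a positive constant. Given $T$, the pairs with $X_t\in J$ are iid, with a uniform regressor and an independent response that has a density. For Model A, this follows by conditioning on which of $J$, $(-2,2)\setminus J$ and $(3,4)$ is occupied at each date.

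Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit Poisson process. Attach independent fair signs $\sigma_j$ and iid responses $y_j$ with the model's response law, all independent of $T$. Up to ordering, the observations in $J$ have the law of

$$(\sigma_j\Gamma_j/\Gamma_{T+1},\ y_j)_{j\le T}.$$

Let $F(h,b)$ be the value of $\|\hat m\|$ computed from the infinite sample $(\sigma_j\Gamma_j,y_j)_{j\ge1}$. Only regressors within $2\max(h,b)$ of zero enter the criterion. In this representation,

$$\|\hat m(h,b)\|=F(\Gamma_{T+1}h,\Gamma_{T+1}b)\qquad(h,b<1/2),$$

and $\Gamma_{T+1}/n$ tends in probability to a positive constant.

Let $\mathcal E_n$ be the event that the minimum of $F$ over $[n^{0.7},n^{0.9}]^2$ is finite and is attained in $[n^{0.78},n^{0.82}]^2$. With probability tending to one, the larger square rescales into $\mathcal H_n$, and $F$ is finite on its diagonal, where $\hat\alpha^2$ is a sample variance. The probability in the theorem is therefore at most $\Pr(\mathcal E_n)+o(1)$.

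Put $n'=\lceil n^{1.08}\rceil$. The smaller square for each of $n$ and $n'$ lies in the larger square for the other. On $\mathcal E_n\cap\mathcal E_{n'}$, there is consequently a tie

$$F(h,b)=F(h',b')<\infty,\qquad h,b\in[n^{0.78},n^{0.82}],\quad h',b'\in[n^{0.84},n^{0.89}].\tag{10}$$

We show that (10) has probability $o(1)$. This gives $\Pr(\mathcal E_n)+\Pr(\mathcal E_{n'})\le1+o(1)$, which proves the theorem.

*Absence of ties.* With probability tending to one, every subinterval of $[-n,n]$ of length $\sqrt n$ contains a regressor. Condition on such a configuration. Because $K$ is uniform, each side of (10) ranges over finitely many functions of finitely many responses. It suffices to exclude a tie for fixed $(h,b)$ and $(h',b')$.

For the primed pair, let $W$ be the window. Let $A_j$ and $C_j$ index the regressors within $h'$ and $b'$, respectively, of the $j$th regressor. With bars denoting averages,

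$$\hat\epsilon_j^2=\frac{(y_j-\bar y_{A_j})^2}{q_j(y)},\qquad q_j(y)=\overline{y^2}_{C_j}-(\bar y_{A_j})^2.$$

Let $i$ index the rightmost regressor in $W$. Then $C_i$ contains $i$ and at least three indices outside $W$. The quadratic form $q_i$ has rank at least $|C_i|-1\ge3$, so it is irreducible over $\mathbb C$. It involves $y_i$, which does not enter the unprimed criterion.

Suppose $j\in W$ and $q_j$ is proportional to $q_i$. Comparing off-diagonal and then diagonal coefficients gives $A_j=A_i$ and $C_j=C_i$. In particular, $q_j=q_i$ and $j\in C_i$. The sum of the numerators over these $j$ is thus a nonzero quadratic form of rank at most $|W\cap C_i|\le|C_i|-3$. It is not a multiple of $q_i$.

By irreducibility, there is a complex point where $q_i=0$ but this sum is nonzero, as are all denominators in either criterion that are not proportional to $q_i$. Near that point, for every choice of square roots,

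$$|m_2'|^2\asymp|q_i|^{-2},\qquad|m_1'|^2=O(|q_i|^{-1}),\qquad m_1,m_2=O(1).$$

Form the product of $m_1'^2+m_2'^2-m_1^2-m_2^2$ over all choices of signs of the residuals. It is even in each residual, so it is a rational function of $y$. The last display shows that it is not identically zero. Its real zero set therefore has Lebesgue measure zero, and this set contains every tie. The responses have a joint density, so a tie has conditional probability zero. Q.E.D.

PROOF OF THEOREM 3. Take $J=[-1,1]$ and set

$$h_0=n^{-1/8},\qquad h_1=n^{-1/12},\qquad\tau=h_0\log n.$$

Then $h_1^2\le\tau$ and $\tau^2=o(h_1^2)$. By (F2) and Lemma 2, with probability tending to one,

$$T\ge n^{3/8},\qquad S(1)\le\tau Th_0.$$

Work on this event. All bounds below are uniform over $(h,b)\in[h_0,h_1]^2$, a square that lies in $\mathcal H_n$ by (6).

Apply (6) with the kernel and with its derivative. For $|z|\le h$, the numerator of $\hat f(z)$ and $h$ times its derivative are $O(Th\tau)$. The denominator has exact order $Th$, and $h$ times its derivative is $O(Th)$. Hence $|\hat f|+h|\hat f'|=O(\tau)$. So $D=(\hat f-f)/\alpha$ has supremum and variation $O(\tau)$ on the window, and (6) gives

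$$\langle\epsilon\rangle=O(\tau),\qquad\langle\epsilon D\rangle=O(\tau^2).$$

Next, $Y^2-1=X^2+X^4+2X^2\alpha(X)\epsilon$. After multiplication by the kernel weight, the functions of $X$ on the right have variation $O(h_1^2)$. Since $p$ is constant, (6) yields $\hat f_2(z)=1+z^2+\kappa b^2+O(\tau^2)$. Thus $V=\kappa b^2+O(\tau^2)$ on the window. The first equality in (7) and $\epsilon_t^2=1$ now give

$$m_1=G(h)+O(\tau^2),\qquad m_2=-\kappa b^2+O(\tau^2),\qquad G(h):=\langle\epsilon-D\rangle.\tag{11}$$

The formula for $m_2$ proves the lower bound in the theorem. For the upper bound, take $b=h_0$. It remains to find $h\in[h_0,h_1]$ with $G(h)=O(\tau^2)$.

At $(h_1,h_1)$, Lemma 2 gives $e=O_p(n^{-1/5})=o_p(h_1^2)$. By Lemma 3 and (11), $G(h_1)=-\kappa h_1^2(1+o_p(1))$. This is negative with probability tending to one.

At $h_0$, the quantity $G=\langle(Y-\hat f)/\alpha\rangle$ is linear in the responses. The part due to $f(X_t)$ is at least $-4h_0^2$, because $0\le f\le4h_0^2$ at every regressor involved. The part due to $\alpha(X_t)\epsilon_t$ changes sign when all the $\eta_t$ change sign, so its law is symmetric. Therefore $G(h_0)\ge-4h_0^2$ with probability at least $\frac12-o(1)$.

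Suppose both endpoint inequalities hold. If $G(h_0)\le0$, take $h=h_0$. Otherwise $G$ changes sign on $[h_0,h_1]$. It is continuous except at the almost surely distinct points $|X_t|$. At each of these, one bounded term enters an average of order $Th$ terms, so the jump is $O(1/(Th_0))=O(\tau^2)$. At or next to a sign change, then, $G(h)=O(\tau^2)$.

By (11), $\|\hat m(h,h_0)\|=O(\tau^2)=O(n^{-1/4}\log^2n)$. Q.E.D.
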